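# A log-degree slowdown for averaging over amplitude-limited noisy links in networks of unknown topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of a graph wish to compute the average of their values, and each edge is an amplitude-limited additive white Gaussian noise channel. At fixed noise level and accuracy, time proportional to the diameter suffices if the nodes know the graph, or if the links are noiseless. We show that noise and unknown topology together can rule out this scaling. Consider graphs with $n$ nodes and maximum degree $\Delta$ in which all but $\sqrt n$ nodes lie within distance $D\ge(\log n)^{30}$ of one another. If $\log n$ exceeds a constant multiple of $\log^2\Delta\,\log(\Delta D)\log D$, then the optimal worst-case averaging time is $\Theta(D\log\Delta)$. The lower bound holds for every algorithm that is not given the graph, and it matches the coding theorem of Rajagopalan and Schulman. For graphs of diameter at most $D$, we prove the bound $\Omega(D\log\Delta/\log\log\Delta)$ when $n$ is somewhat larger. We also give an algorithm with running time $O(D(1+\log n/\log^2D))$. Hence, in this range of $D$, worst-case diameter scaling is attainable exactly when $\min\{\Delta,\log n/\log^2D\}$ stays bounded.

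## I. Introduction

In network-constrained averaging, every node of a graph holds a number and must estimate the mean of all the numbers by exchanging messages with its neighbors. When the links are noisy, consensus iterations with decaying step sizes still converge [2], [3], but their speed is governed by the spectral gap of the graph. Noorshams and Wainwright [1] asked for the best possible dependence on the network. They gave an algorithm whose running time is proportional to the diameter on cycles and grids, and nearly so on random geometric graphs. It relies on nodes knowing their positions in the network.

This paper asks whether diameter scaling is possible on general graphs when each node knows only its neighbors. Without noise, it is achieved by flooding. With noise, the coding theorem of Rajagopalan and Schulman [4] simulates flooding with a slowdown of $O(\log\Delta)$, where $\Delta$ is the maximum degree. The question is whether this factor can be removed.

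Existing lower bounds do not settle the matter. The information-theoretic bounds of Ayaso et al. [5] and Xu and Raginsky [6] hold even when the graph is known, and in that case diameter time suffices at fixed accuracy. Braverman et al. [7] proved that noise forces a slowdown of order $\log n/\log\log n$ on a star, but for a highly interactive pointer-chasing task. Slowdowns for broadcast are known in radio networks [9], where they are caused by collisions. In our model, different links never interfere.

Our main contribution is to show that the factor $\log\Delta$ is necessary. We construct networks in which almost all nodes are within distance $D$ of one another, and on which any algorithm that is not given the graph needs $\Omega(D\log\Delta)$ rounds. For $\Delta\le D$, these networks have size only quasi-polynomial in $D$, so the delay cannot be absorbed into an additive polylogarithmic term in $n$. A recursive version, on larger networks, has true diameter at most $D$ and loses only a factor $\log\log\Delta$. In the other direction, we show that diameter scaling is achievable for every degree when $\log n=O(\log^2D)$. This range includes the three graph families of [1].

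Two ingredients of the lower bound have precedents. The interleaving of two independent directions comes from Hesse's shortcut lower bound [12], and Lemma 5 is a direct-sum argument in the style of Bar-Yossef et al. [13]. Our algorithm follows the precomputation approach developed for radio networks by Haeupler and Wajc [10] and Czumaj and Davies [11]. It also uses Matoušek's random landmark sets [14], the random delays of Leighton et al. [15], and the relay code of Ling and Scarlett [8].

Section II sets up the problem and Section III states the results. Section IV proves the lower bounds, Section V proves the upper bounds, and Section VI lists open questions.

**Notation:** Logarithms are natural unless a base is shown. Constants, including those in $O$, $\Omega$ and $\Theta$, may depend on the noise level $\sigma$ and the tolerance $\delta$, but on nothing else. We write $\mathcal N(v;r)$ for the set of nodes within distance $r$ of $v$, and $x^+=\max\{x,0\}$.

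## II. Background and problem set-up

### A. Network-constrained averaging

Let $G$ be a connected graph on $\{1,\dots,n\}$. Node $v$ holds $\theta_v\in[0,1]$, and $\bar\theta=n^{-1}\sum_v\theta_v$. In each synchronous round, a node sends a symbol $x\in[-1,1]$ on each incident edge, possibly a different symbol on each. The neighbor receives $x+z$, where the variables $z\sim N(0,\sigma^2)$ are independent over directed edges and rounds. The amplitude limit is not imposed in [1]. Some power constraint is needed for a lower bound, since otherwise rescaling the symbols removes the noise.

An algorithm is *topology-oblivious* if each node's symbols and final estimate $\hat\theta_v$ depend only on

- its name, its neighbors' names and its value;
- private and shared random coins;
- the values it has received so far.

The algorithm may depend on all numerical parameters, and there is no limit on memory or computation. Its error is
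$$\mathrm{MSE}=\frac1n\sum_v\mathbb E\big[(\hat\theta_v-\bar\theta)^2\big].$$

### B. Graph topologies

The *essential diameter* of $G$ is the least $D$ such that some set of at least $n-\sqrt n$ nodes, called the core, has all pairwise distances in $G$ at most $D$. It never exceeds the diameter. It is a natural parameter for averaging, because the other nodes affect $\bar\theta$ and the MSE by only $O(n^{-1/2})$.

Let $T^*=T^*(n,D,\Delta;\delta)$ be the least number of rounds in which a topology-oblivious algorithm achieves $\mathrm{MSE}\le\delta$, for all values and on all connected $n$-node graphs of maximum degree at most $\Delta$ and diameter at most $D$. Define $T^*_{\rm ess}$ in the same way using the essential diameter. Then $T^*\le T^*_{\rm ess}$.

Throughout, $\sigma>0$ and $\delta\in(0,1/250]$ are fixed, $n$ is sufficiently large, and
$$16\le\Delta\le n,\qquad(\log n)^{30}\le D\le n.\tag{1}$$

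## III. Main results and their consequences

### A. Theoretical guarantees

**Theorem 1.** *Assume (1). There are constants $c,C>0$ such that the following hold.*

*(a) If*
$$\log n\ge C\log^2\Delta\,\log(\Delta D)\,\log D,\tag{2}$$
*then $T^*_{\rm ess}\ge cD\log\Delta$.*

*(b) If (2) holds, then $T^*\ge cD\sqrt{\log\Delta}$.*

*(c) If $\log n\ge(\log(\Delta D))^{C\log\log\Delta}$, then $T^*\ge cD\log\Delta/\log\log\Delta$.*

**Theorem 2.** *Assume (1).*

*(a) $T^*_{\rm ess}=O(D\log\Delta)$.*

*(b) $T^*_{\rm ess}=O\big(D(1+\log n/\log^2D)\big)$.*

*(c) On graphs of essential diameter at most $D$, $O(D)$ rounds suffice if the nodes are given the graph, or if each link instead carries one noiseless bit per round.*

**Remarks:** Parts (a) and (c) of Theorem 2 follow quickly from [4] and [8], and are included for comparison. The new results are Theorem 1 and Theorem 2(b).

The proof of Theorem 1 shows that not even one bit can cross the network in the stated time. It also applies to binary symmetric channels with any fixed crossover probability in $(0,1/2)$, since these can be obtained from our channel by taking signs. Thus the overhead $O(\log\Delta)$ of [4] is optimal among topology-oblivious simulations, even when the simulated protocol is flooding.

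### B. Optimality of the results

Under (1) and (2), the two theorems give
$$T^*_{\rm ess}=\Theta(D\log\Delta).$$
Under the hypothesis of Theorem 1(c), they determine $T^*$ within a factor $O(\log\log\Delta)$. They also determine when diameter scaling is possible.

**Corollary 3.** *Along any sequence of parameters satisfying (1) with $n\to\infty$, we have $T^*=O(D)$ if and only if $\min\{\Delta,\log n/\log^2D\}$ is bounded. The same holds for $T^*_{\rm ess}$.*

*Proof.* Sufficiency is Theorem 2(a) and (b). Suppose the minimum tends to infinity along a subsequence. Choose $\Delta'\le\min\{\Delta,D\}$ tending to infinity slowly enough that (2) holds for $\Delta'$, and apply Theorem 1(b). ∎

### C. Description of the hard networks

We place a small random switching network, called a box, at each site of a high-dimensional torus. We then plant one extra connection in each box along a random track, which makes the track a shortcut.

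A box has many more internal connections than it can describe over its external links. Its planted connection therefore has almost no visible effect unless the surroundings already know where to look. News of the track can arrive in two ways. Through the rest of the network, it travels too slowly. From the preceding box on the track, it must cross a single link, and for a while it cannot be told apart from the noise on the box's many other links. Each box therefore delays the signal by a factor of order $\log\Delta$ relative to its length.

## IV. Proof of Theorem 1

### A. Setting up the proof

Fix a horizon $T$ that is a power of two. Only the first $T$ rounds are considered. Let $\lambda$ be the largest power of two not exceeding $\log_2(\Delta-3)$, so that $\lambda\ge2$ and $\lambda=\Theta(\log\Delta)$.

A *device* has finitely many external links, and in each round it has one input and one output on each. The outputs are functions of a random seed and the inputs of earlier rounds. Any set of nodes running programs is a device. Its inputs and outputs are the *received* values on its boundary edges, so the noise on outgoing links is part of its seed. The sequence of inputs and outputs is its *transcript*. An *environment* is another device, with an independent seed, attached to these links.

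A device with two links has *delay* $\Lambda$ if, for every seed, its output at either end in round $t$ does not depend on inputs at the other end after round $t-\Lambda$.

A *cable* $\mathcal C$ is a connected random graph on a fixed set of $|\mathcal C|$ nodes. It has fixed left and right terminals with one external link each, and all degrees are at most $\Delta$. Its *length* is the distance between the terminals, and its *depth* is the largest distance from a node to the left terminal. Both are maximized over realizations.

A cable is *$(\Lambda,\epsilon)$-slow* if, for every choice of programs for its nodes, there is a device of delay $\Lambda$ with the following property. In every environment, replacing the cable by the device changes the joint law of the transcript and the environment's seed by at most $\epsilon$ in total variation.

A path on $\Lambda$ nodes is $(\Lambda,0)$-slow. When independent cables are joined in series, their delays add and their errors add.

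### B. Main steps

The theorem rests on the following lemma, which doubles the delay of a cable while making its length small.

**Lemma 4.** *There is a constant $C_0$ with the following property. Let $\Lambda\le T/2$ be a power of two, let $0<\epsilon\le1/4$, and put*
$$\beta=\lambda+\log(T/\epsilon),\qquad\beta'=C_0\lambda^2\beta\log T.$$
*Suppose that $\beta'\le\min\{\Lambda,T/\lambda\}$. From any $(\Lambda,\epsilon e^{-\beta'})$-slow cable $\mathcal C$, one can build a $(2\Lambda,\epsilon)$-slow cable with at most $e^{\beta'}|\mathcal C|$ nodes, length $O(T/\lambda)$, and depth at most*
$$\mathrm{depth}(\mathcal C)+\mathrm{length}(\mathcal C)+O(T/\lambda).$$

We first deduce Theorem 1. Suppose we have a $(T,1/4)$-slow cable with at most $\sqrt n$ nodes. Split the remaining nodes evenly into two balanced binary trees, and attach one to each terminal. Each tree has at least $n/3$ nodes and depth at most $\log_2n$.

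Compare the all-zero values with the values that are one on the left tree and zero elsewhere. The two averages differ by at least $1/3$. Fix the shared coins. If the cable is replaced by its device of delay $T$, the right tree behaves identically in both cases. In the true network, the two laws of its estimates are therefore within total variation $1/2$.

For each node of the right tree, the two mean-squared errors then sum to at least $\frac12\cdot\frac12(\frac13)^2=\frac1{36}$. Averaging over nodes, coins and graphs, we find a graph and a choice of values for which $\mathrm{MSE}\ge1/216>\delta$.

It remains to choose the cable. In each case below, $T$ is a power of two within a factor two of the indicated value, and $c$ is a small constant. The size hypotheses will give $\beta'\le\log n$, so the condition of Lemma 4 follows from (1).

*(a)* Take $T\approx cD\lambda$ and apply the lemma to a path on $T/2$ nodes, with $\epsilon=1/4$. By (2), the resulting cable has at most $Te^{\beta'}\le\sqrt n$ nodes. Any two tree nodes are within distance $O(T/\lambda)+2\log_2n\le D$.

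*(b)* Let $q$ be a power of two within a factor two of $\sqrt\lambda$, and take $T\approx cDq$. Apply the lemma to a path on $T/(2q)$ nodes with $\epsilon=1/(4q)$, and join $q$ independent copies of the result in series. This cable is $(T,1/4)$-slow and has at most $\sqrt n$ nodes by (2). The network has diameter $O(T/q+qT/\lambda)+2\log_2n\le D$.

*(c)* Let $J=\log_2\lambda$ and $T\approx cD\lambda/J$. Start from a path on $T/\lambda$ nodes and apply the lemma $J$ times. Index the applications from the outermost one, with $\epsilon_0=1/4$ and $\epsilon_{k+1}=\epsilon_ke^{-\beta_k'}$. Then $\beta_{k+1}=\beta_k+\beta'_k$, so
$$\sum_{k<J}\beta_k'\le\beta_0(2C_0\lambda^2\log T)^J\le(\log(\Delta D))^{O(\log\log\Delta)}.$$
The final cable thus has at most $\sqrt n$ nodes. Every cable in the recursion has length $O(T/\lambda)$, so the final depth is $O(JT/\lambda)$ and the network has diameter at most $D$.

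This proves Theorem 1, given Lemma 4.

### C. Proof of Lemma 4

**Parameters.** Let $\tau$ be the power of two in $[\beta,2\beta)$, and set
$$h=\frac\tau\lambda,\qquad\ell=\frac{\Lambda}{4\tau},\qquad N=\ell+1,\qquad M=\frac{2T}\tau+2\ell,$$
$$R=\lceil e^{C_1\beta}\rceil,\qquad m=\lceil C_2\lambda^2\log R\rceil,\qquad\Sigma=\{\pm1\}^m,\qquad W=2^m.$$
We choose $C_2$, then $C_1$, then $C_0$ sufficiently large. Then $h$ and $\ell$ are powers of two, $N\ge9$ is odd, $2\ell$ divides $M$, and $M+1\le T$.

**Boxes.** At each site $z\in\mathbb Z_N^m$ there is a box with $W$ *ports* $(z,a)$, $a\in\Sigma$. Each port is the root of a $(\Delta-3)$-ary tree of depth $O(h)$ with $6R$ leaves. A path of length $h$, called a tail, hangs from each leaf.

In a *null box*, each ordered pair $(a,b)\in\Sigma^2$ has an independent Bernoulli$(R/W)$ indicator $X_{ab}$. For each pair with $X_{ab}=1$, taken in a fixed order, we join the end of an unused tail of port $a$ to the end of an unused tail of port $b$. We call this a *connection*. If some port has too few tails, the box *overflows* and gets no connections. A box *planted at $(a,b)$* is defined in the same way, except that $X_{ab}$ is set to one.

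A *torus link* joins $(z,a)$ to $(z+a,-a)$. Each port is also attached to the right terminal of its own independent copy of $\mathcal C$. The left terminals of these copies are attached to distinct leaves of a balanced binary *hub tree*. Thus a box has $2W$ external links.

**The track.** Divide the indices $1,\dots,M$ into consecutive *segments* of length $2\ell$, and divide each segment into two *classes*, its odd and its even indices. For each class and each coordinate, draw an independent bias uniformly from $[0,1]$. Given the biases, draw steps $\xi_1,\dots,\xi_M\in\Sigma$ with independent coordinates, each equal to $+1$ with probability equal to its bias. Let $c_0$ be an independent uniform site, and put $c_i=c_{i-1}+\xi_i$.

We use two properties of this law.

- Consecutive steps are independent and uniform on $\Sigma$, because they belong to different classes.
- In any coordinate, the number of $+1$'s among $u$ given steps of one class is uniform on $\{0,\dots,u\}$. Their sum is therefore uniform on $u+1$ distinct residues modulo $N$. In particular, the displacement over a full segment is uniform on $\mathbb Z_N^m$.

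Call the box at $c_i$ *box $i$*. If the sites $c_i$ are distinct, plant box $i$ at $(a_i,b_i)=(-\xi_i,\xi_{i+1})$ for $0<i<M$. Join a new left terminal to $(c_0,\xi_1)$ and a new right terminal to $(c_M,-\xi_M)$. All other boxes are null. If the sites are not distinct, plant nothing and omit the terminal edges.

The new cable is this random graph, conditioned on the sites being distinct and no track box overflowing. The track crosses each box in $O(h)$ hops, so the length is $O(Mh)=O(T/\lambda)$. There are $(2N)^m\le T^m$ ports, which gives the size bound. Every node can reach the left terminal by going to the hub tree, whose depth is $O(\beta')$, and then through the copy of $\mathcal C$ at $(c_0,\xi_1)$. This gives the depth bound.

To prove slowness, fix the programs and the environment. We work with the unconditioned graph and account for the conditioning at the end. First replace the copies of $\mathcal C$, one at a time, by their devices of delay $\Lambda$. This costs at most $T^m\epsilon e^{-\beta'}\le\epsilon/2$ in total variation. Let $\mathbb P$ be the law of the resulting execution.

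**Likelihood ratios.** Let $\omega$ collect the indicators, coins and internal noise of one box. The vector of symbols it sends on its external links in round $s$ is a function $x_s(\omega,u)$ of $\omega$ and its earlier inputs. For inputs $u$ and outputs $y$, put
$$f_t(y\mid u)=\mathbb E_\omega\prod_{s\le t}\varphi\big(y_s-x_s(\omega,u)\big),$$
where $\varphi$ is the noise density and $\omega$ has the null law. Define $f_t^{ab}$ in the same way with the planted law, and let $L_t^{ab}=f_t^{ab}/f_t$. This function of the transcript does not depend on the environment. In every environment, it is the likelihood ratio of the planted transcript to the null transcript.

**Lemma 5.** *For a null box in any environment, and any $t\le T$,*
$$\frac1{W^2}\sum_{a,b}\mathbb E\,|L_t^{ab}-1|\le\eta:=\sqrt{\frac{2T}{\sigma^2R}}.$$

**Late planting.** Give box $i$ the deadline
$$t_i=\min\{\tau i,\ \tau(M-i),\ T\},\qquad\text{so that}\quad|t_i-t_j|\le\tau|i-j|.$$
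Define a second execution $\mathbb Q$ in which all boxes start null. At the end of round $t_i$, box $i$ is *released*: its variable $\omega$ is redrawn from the planted law conditioned on its transcript so far, and it continues with the new $\omega$. The end boxes have deadline zero and behave as under $\mathbb P$. We count them as released from the start. If the sites are not distinct, let $\mathbb Q$ agree with $\mathbb P$.

Under $\mathbb Q$, an interior box $i$ has output density $f_T^{a_ib_i}/L_i$, where $L_i:=L_{t_i}^{a_ib_i}$. Consider the joint law of the track, all seeds outside the interior track boxes, and the transcripts of those boxes. When the sites are distinct,
$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{0<i<M}L_i.\tag{3}$$

Let $G_0$ be the graph formed by the initial null boxes of $\mathbb Q$ and the torus links. A path *between two boxes* will mean one whose interior avoids both. Let $\mathcal S$ be the event that the sites $c_i$ are distinct and that, for all $i\ne j$, every path in $G_0$ between boxes $i$ and $j$ has length greater than
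$$\min\{4\tau|i-j|,\ 2\Lambda\},$$
except for the single torus link between consecutive boxes.

**Lemma 6.** $\mathbb Q(\mathcal S^c)\le3T^2/R$.

**Lemma 7.** *For $0<i<M$, we have $\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal S}(1-L_i)^+]\le e^{3\tau/(2\sigma^2)}\eta^{1/4}$.*

Since $(1-\prod_iL_i)^+\le\sum_i(1-L_i)^+$, equation (3) and these two lemmas give
$$\|\mathbb P-\mathbb Q\|_{\rm TV}\le3T^2/R+Te^{3\tau/(2\sigma^2)}\eta^{1/4}.\tag{4}$$

The rules of $\mathbb Q$ define a device that does not depend on the environment, and $\mathcal S$ is an event concerning its seed. On $\mathcal S$, this device has delay $2\Lambda$. Indeed, the boxes released before time $T$ form a left group, with $i<T/\tau$, and a right group, with $i>M-T/\tau$. Indices in different groups differ by more than $2\ell$. A change of input at one terminal can affect the other terminal only by passing from one group to the other. Through $G_0$, this requires more than $8\tau\ell=2\Lambda$ hops. Through the hub tree, it requires two crossings of devices of delay $\Lambda$.

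Conditioning the device on $\mathcal S$ costs at most $3T^2/R$. Conditioning the cable costs at most $3T^2/R+2WTe^{-R/3}$, by a Chernoff bound on the row and column sums of $X$. Finally, $\tau<2\beta$, $T/\epsilon\le e^\beta$ and $m=O(\log^3R)$. For large $C_1$, these costs and (4) therefore sum to at most $\epsilon/2$. This proves Lemma 4, given Lemmas 5–7. ∎

### D. Proof of Lemma 5

Let $\Pi$ be the transcript through round $t$. Let $\mu$ be its law for the null box, and $\mu^{ab}$ its law given $X_{ab}=1$. Let $\mu_0$ be its law when the box sends only zeros.

There are at most $2WT$ outputs. By the chain rule and convexity, each contributes at most $1/(2\sigma^2)$ to the relative entropy with respect to $\mu_0$. The inputs contribute nothing, because their conditional law given the past transcript is determined by the environment. Hence
$$I(X;\Pi)\le\mathbb E_X\,\mathrm{KL}\big(\mathrm{law}(\Pi\mid X)\,\|\,\mu_0\big)\le WT/\sigma^2.$$
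The indicators are independent, so
$$I(X;\Pi)\ge\sum_{a,b}I(X_{ab};\Pi)\ge\frac RW\sum_{a,b}\mathrm{KL}(\mu^{ab}\|\mu).$$
The average of $\mathrm{KL}(\mu^{ab}\|\mu)$ over pairs is thus at most $T/(\sigma^2R)$. Pinsker's inequality gives $\mathbb E|L_t^{ab}-1|\le\sqrt{2\,\mathrm{KL}(\mu^{ab}\|\mu)}$, and Jensen's inequality completes the proof. ∎

### E. Proof of Lemma 6

Fix $i\ne j$. Put $r=\min\{|i-j|,2\ell\}$ and $y=c_i-c_j$. The length threshold in $\mathcal S$ equals $4\tau r$. We measure each coordinate of $y$ by its circular distance from zero, and write $\|y\|^2$ for the sum of the squares of these distances.

**The two sites are far apart.** Any $r$ consecutive steps meet at most four classes. Some class therefore contributes $u\ge r/4$ steps to $y$. Given the other classes, each coordinate of $y$ is uniform on $u+1$ residues. At most $2\lceil u/4\rceil-1\le(u+1)/2$ residues have size less than $u/4$, so each coordinate has size at least $r/16$ with probability at least $1/2$.

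The coordinates are independent. By Hoeffding's inequality, except with probability $e^{-m/8}$,
$$y\text{ has at least }m/4\text{ nonzero coordinates, and }\|y\|^2\ge mr^2/1024.\tag{5}$$
In particular, $c_i\ne c_j$.

If $r\ge2$, the sites are joined by a torus link with probability at most $(7/8)^m$. For $r\ge5$ we have $u\ge2$, so a coordinate equals $\pm1$ with probability at most $2/3$. For $2\le r\le4$, all $r$ steps agree in a given coordinate with probability at least $1/8$, and that coordinate then differs from $\pm1$.

**There is no short indirect path.** Fix $y$ satisfying (5). Let $S_p$ be the sum modulo $N$ of $p\ge2$ independent uniform elements of $\Sigma$. Then
$$\Pr(S_p=y)\le2^{-5m/4}\qquad\text{and}\qquad\Pr(S_p=y)\le2^me^{-\|y\|^2/(2p)}.$$
The first bound follows from (5) when $p=2$. For $p\ge3$, it holds because each coordinate has point masses at most $3/8$. The second bound is Hoeffding's inequality in each coordinate. Their geometric mean with weights $9/10$ and $1/10$ gives
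$$\Pr(S_p=y)\le W^{-1}e^{-\|y\|^2/(20p)}.\tag{6}$$

Consider a path between the two boxes that has length at most $4\tau r$ and is not a single link. Crossing a connection takes more than $2h$ hops. Contract each port together with its tree and tails, and erase loops. We obtain a self-avoiding path of ports that uses $k$ connections and $p$ torus links, where
$$1\le k\le2\lambda r,\qquad2\le p\le k+1\le3\lambda r.$$

Such a path is specified by its first port, the port reached by each connection, and whether a torus link follows each connection. For each of the at most $2^k$ patterns of links, the number of port sequences with displacement $y$ is $W^{k+1}\Pr(S_p=y)$. Each self-avoiding sequence is present in $G_0$ with probability at most $(2R/W)^k$, independently of the track. By (5) and (6), the expected number of these paths is at most
$$\sum_{k=1}^{2\lambda r}(4R)^k\exp\Big(-\frac{mr}{61440\,\lambda}\Big)\le\frac1R,$$
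provided $C_2$ is large. The two earlier exceptional probabilities are also at most $1/R$. A union bound over at most $T^2$ pairs completes the proof. ∎

### F. Proof of Lemma 7

Fix $i$ and put $\Phi=\mathbf 1_{\mathcal S}(1-L_i)^+\in[0,1]$. Call box $j$ *old* if $t_j\le t_i-2\Lambda$.

Define a reference execution $\mathbb Q_i$ in the same way as $\mathbb Q$, except that only the old boxes are released. If there are no old boxes, the terminal edges are omitted as well. This definition requires only that the old sites be distinct. If they are not, then $\Phi=0$.

**Step 1: the reference execution has no information about box $i$.** The execution $\mathbb Q_i$ depends on the track only through the data $\mathcal O$ consisting of the sites and track ports of the old boxes. We claim that, given $\mathcal O$, the triple $(c_i,a_i,b_i)$ is uniform on $\mathbb Z_N^m\times\Sigma^2$.

If there are no old boxes, this follows from the uniformity of $c_0$ and of $(\xi_i,\xi_{i+1})$. Otherwise both end boxes are old, and every old index $j$ satisfies $|i-j|\ge2\Lambda/\tau=8\ell$. On each side of $i$, a full segment then separates the steps $\xi_i,\xi_{i+1}$ from the steps at old boxes.

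The displacements over these two segments are independent and uniform. Hence $(c_i,c_M)$ is uniform given $c_0$ and all steps outside the two segments. Now $\mathcal O$ is a function of $c_0$, $c_M$ and the steps beyond those segments, and $(\xi_i,\xi_{i+1})$ is independent of those steps. The claim follows.

For fixed $\mathcal O$, the box at any site that is not old is a null box in an environment. On $\mathcal S$, the site $c_i$ is not old. Lemma 5 therefore gives
$$\mathbb E_{\mathbb Q_i}\Phi\le\eta.\tag{7}$$

**Step 2: muting two links.** Modify $\mathbb Q$ and $\mathbb Q_i$ by replacing with zero the symbols sent from boxes $i-1$ and $i+1$ to box $i$ in rounds $t_i-\tau+1,\dots,t_i$. Call the modified executions $\mathbb Q'$ and $\mathbb Q_i'$.

Each of the $2\tau$ affected received values has its conditional mean shifted by at most one. The likelihood ratio between an execution and its modification, in either direction, thus has second moment at most $e^{2\tau/\sigma^2}$. Since $\Phi^2\le\Phi$, the Cauchy–Schwarz inequality gives
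$$\mathbb E_{\mathbb Q}\Phi\le e^{\tau/\sigma^2}(\mathbb E_{\mathbb Q'}\Phi)^{1/2},\qquad\mathbb E_{\mathbb Q_i'}\Phi\le e^{\tau/\sigma^2}(\mathbb E_{\mathbb Q_i}\Phi)^{1/2}.\tag{8}$$

**Step 3: the modified executions agree at box $i$.** Run $\mathbb Q'$ and $\mathbb Q_i'$ with the same track and the same seeds, including those used for redrawing. They agree through round $t_i-2\Lambda$, when this number is positive. We claim that, on $\mathcal S$, box $i$ has the same transcript through round $t_i$ in both.

Suppose not. Box $i$ is the same null box in both executions during these rounds, so one of its inputs differs. Take an earliest such input and trace it backward as follows.

- If the differing value was sent by a box already released in $\mathbb Q'$, stop.
- If it was sent by any other node, that node received a differing value in an earlier round. Continue from that value.
- If it was produced by a device of delay $\Lambda$, that device received a differing value either earlier at the same end, or at least $\Lambda$ rounds earlier at the other end. Continue from that value.

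The chain stops at some box $j$, in a round $s>\max\{t_j,t_i-2\Lambda\}$. It cannot reach the outside environment, since it would first stop at an end box. It cannot visit the hub tree, since this requires two crossings of delay $\Lambda$ and $t_i-s<2\Lambda$.

The chain therefore contains a path in $G_0$ between boxes $j$ and $i$ of length at most
$$t_i-s+1\le\min\{\tau|i-j|,\ 2\Lambda\}.$$
On $\mathcal S$, this path must be the direct link from $j=i\pm1$, used in a round $s>t_j\ge t_i-\tau$. That link is muted in both executions during this round, so the received values agree. This contradiction proves the claim.

It follows that $\mathbb E_{\mathbb Q'}\Phi=\mathbb E_{\mathbb Q_i'}\Phi$. Combining this with (7) and (8) proves the lemma, and with it Theorem 1. ∎

## V. Proof of Theorem 2

### A. Reduction to flooding

In a *flooding* problem, some nodes are initially active. With probability $1-o(1)$, the procedure must activate every node within distance $D$ of an initially active node, and must activate no node if none was initially active.

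We reduce averaging to flooding by a variant of the exponential sampling method of [16]. Perform $B=\lceil4/\delta\rceil$ independent floods. In each, node $v$ is initially active with probability $1-e^{-\theta_v/n}$, independently of the others. A flood has no active node with probability $e^{-\bar\theta}$.

The probability that a node outside the core is ever initially active is at most $B/\sqrt n$. Thus, with probability $1-o(1)$, all core nodes learn the fraction $\hat p$ of empty floods. Each node reports $-\log\max\{\hat p,e^{-1}\}$, computed from the fraction it observed. This map is $e$-Lipschitz and takes values in $[0,1]$, so
$$\mathrm{MSE}\le e^2/(4B)+o(1)\le\delta.$$

### B. Proof of parts (a) and (c)

Flooding takes $D$ rounds over noiseless one-bit links, which proves the noiseless claim in (c).

Taking signs turns our links into binary symmetric channels of fixed positive capacity. By [4], any $t$-round one-bit protocol can be simulated over such channels in $O(t\log(\Delta+1)+\log n)$ rounds, with failure probability $e^{-\Omega(t)}$. Each node runs this simulation using only its incident links. This proves (a).

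Suppose finally that the graph is known. Use the shared coins to sample $B$ nodes independently and uniformly. In turn, each sampled node $v$ sends a Bernoulli$(\theta_v)$ bit down the first $D$ levels of its breadth-first tree. It uses the one-way scheme of [8, Corollary 1], which crosses $D$ hops in $O(D)$ rounds with error $o(1)$. A node at smaller depth simulates the remaining hops internally. The mean of the decoded bits has MSE at most $1/(4B)+o(1)$. ∎

### C. Proof of part (b)

Let $g$ be the power of two with $g\le D^{1/10}<2g$, and put
$$H=g^4,\qquad s=\lceil\log n/\log^2g\rceil.$$
By (1), $g\ge\frac12\log^3n$. We solve flooding in $O(sD)$ rounds. Repeating a bit $O(\log n)$ times sends it across one edge with error at most $n^{-10}$, and we call such a transmission *reliable*.

**Relaying along a path.** We use the code of [8], truncated at a level $k$ with $2^k=\Theta(\log n)$. A constant number of repetitions first reduces the error per symbol to at most $1/96$. The sender emits $3^k\le g$ copies of its bit. A relay at position $x$ takes the largest $l\le k$ with $4^l\mid x$. It replaces each block of $3^l$ symbols by $3^l$ copies of the block's recursive majority of three.

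Let $p_l$ bound the error of a level-$l$ block over $4^l$ hops. An error at level $l+1$ requires errors in two of the three sub-blocks, so we may take $p_{l+1}=3(4p_l)^2$. Hence $p_k\le2^{-2^k}$, and a bit crosses $H$ hops with error at most $n^{-10}$. This bound remains valid if some received symbols are overwritten by the correct bit.

Each edge is used for $3^k$ consecutive symbols. The total duration is $O(g+\sum_lH(3/4)^l)=O(H)$.

**Preprocessing.** For each $j=1,\dots,\lceil\log_2n\rceil+1$, draw $\Theta(g\log n)$ *landmark sets*, each containing every node independently with probability $2^{-j}$. There are at most $g^2$ sets.

For each set, build a breadth-first forest rooted at its members, to depth $2g^7$. Compute subtree sizes and decompose the forest into heavy paths [17], by joining each non-leaf to a child with the largest subtree. Any path to a root meets at most $1+\log_2n$ heavy paths. Cut each heavy path into *pieces* of length $H$, leaving one shorter remainder. Tell the nodes of each piece its name and their positions on it.

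Each forest requires $O(g^7)$ steps with reliable $O(\log n)$-bit messages. Preprocessing therefore takes $O(g^9\log^2n)=O(D)$ rounds.

**Epochs.** An epoch begins with $H/g$ steps of ordinary flooding using reliable transmissions. Then each piece relays, in both directions, the bit saying whether its starting node is active. A node that decodes a one becomes active.

These relays run simultaneously. Time is divided into frames, each with room for eight symbols per directed edge. Each directed piece sends at most one symbol per edge per frame. It starts after a delay that is uniform on $\{1,\dots,H\}$, drawn afresh in each epoch from the shared coins. If more than eight symbols are due on an edge in one frame, both endpoints know this, and the receiver treats all of those symbols as zero. Such drops do not increase the bound on false activations.

A directed edge lies on at most $g^2$ directed pieces, each using a given frame with probability at most $g/H$. A given piece therefore suffers a drop with probability at most
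$$Hg\,(g^3/H)^8=g^{-3}\le1/2.$$
An epoch lasts $O(H)$ rounds.

**Routes.** A *move* is either the traversal of a piece or a walk of at most $H/g$ edges. Fix a node $x$ and consider the radii $g^6(1+1/s)^j$ for $0\le j\le\log n/\log g$. All are at most $g^7$. Since balls have at most $n$ nodes, one of these radii $r$ satisfies
$$V:=|\mathcal N(x;r+r/s)|\le g\,|\mathcal N(x;r)|.$$

Take a sampling probability between $1/(4V)$ and $1/(2V)$. With probability at least $1/(8g)$, a landmark set drawn at this rate has exactly one member $a$ in the larger ball, and $a$ lies in the smaller ball. With probability $1-o(1)$, such a set exists for every $x$.

Every node $x'$ within distance $r/(3s)$ of $x$ then has $a$ as its unique nearest landmark. The tree route from $x$ through $a$ to $x'$ consists of at most $3r/H$ pieces and $O(\log n)$ further stretches of length $O(H)$. It takes at most
$$3r/H+O(g\log n)\le4r/H$$
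moves.

Apply this repeatedly along a shortest path of length at most $D$. Each application except the last advances by $\lfloor r/(3s)\rfloor\ge r/(4s)$ edges. Any two nodes within distance $D$ are therefore joined by a route of at most $16sD/H+4g^3\le20sD/H$ moves.

Conditionally on the past, each epoch carries an activation across the next move with probability at least $1/2$, apart from decoding errors. By a Chernoff bound and a union bound over pairs of nodes, $\lceil80sD/H\rceil$ epochs suffice with probability $1-o(1)$. The total probability of a decoding error is also $o(1)$. The running time is $O(sD)=O(D(1+\log n/\log^2D))$. ∎

## VI. Discussion

Under (1), and at fixed noise level and accuracy, we have determined when topology-oblivious averaging over amplitude-limited Gaussian links can run in diameter time. For networks large enough to satisfy (2), the optimal time in terms of the essential diameter is $\Theta(D\log\Delta)$.

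Several questions remain. For the true diameter, a factor $\log\log\Delta$ separates Theorem 1(c) from the upper bound, and we do not know which side is tight. When $\log n/\log^2D$ is large but (2) fails, Corollary 3 shows that the slowdown is unbounded for unbounded degree, but does not give its order. We have not tried to optimize the dependence on $\delta$. Finally, Step 2 of Lemma 7 relies on a bound on the energy that a link can spend in a short window, so our lower bounds do not cover a constraint on long-run average power alone.
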